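\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tF}{\overline{\mathbf{F}}}
\newcommand{\tG}{\overline{\mathbf{G}}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\hg}{\widehat{\gamma}_{1}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Relative error of the product-limit tail under arbitrary random truncation, with application to extreme value index estimation}}
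\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent For randomly right-truncated data, we prove that the product-limit tail exceeds $\lambda$ times the true tail somewhere with probability at most $1/\lambda$. This holds for every sample size and every truncation distribution, and the bound is sharp. A two-sided distribution-free inequality is given as well. We deduce that the product-limit Hill-type estimator is consistent along all intermediate sequences if and only if the truncating tail is of dominated variation. For Pareto-like truncation we find the limit law of the largest overestimation factor and exact integral tests for strong consistency, in which a power of $\log n$ replaces the classical $\log\log n$.

\section{\textbf{Introduction}}

\noindent Consider independent positive random variables (rv's) $\mathbf{X}$ and $\mathbf{Y}$ with continuous distribution functions (df's) $\bF$ and $\bG$, and write $\overline{K}:=1-K$ for any df $K$. Under right truncation, a copy of $(\mathbf{X},\mathbf{Y})$ is recorded only if $\mathbf{X}\leq\mathbf{Y}$, an event of probability $p>0$. We work given the number $n$ of recorded pairs. These pairs $(X_i,Y_i)$ are independent and identically distributed, with marginal tails
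\[
\oF(x)=p^{-1}\int_x^\infty\tG\,d\bF\quad\text{and}\quad\oG(x)=p^{-1}\int_x^\infty\bF\,d\bG .
\]
Let $C_n(x):=n^{-1}\sum_{i=1}^n\one(X_i\leq x\leq Y_i)$, whose mean is $C=\oG-\oF=p^{-1}\bF\,\tG$. The product-limit estimators of Lynden-Bell (1971) and Woodroofe (1985) are
\[
\bF_n^{\LB}(x):=\prod_{i:X_i>x}\Big(1-\frac{1}{nC_n(X_i)}\Big),\qquad
\bF_n^{\W}(x):=\prod_{i:X_i>x}\exp\Big\{-\frac{1}{nC_n(X_i)}\Big\}.
\]
The symbol $\bF_n$ will stand for either of them. Let $X_{1:n}\leq\dots\leq X_{n:n}$ be the order statistics. A sequence of integers $k=k_n$ is called intermediate if $1\leq k<n$, $k\to\infty$ and $k/n\to0$.\medskip

\noindent The study of extremes in this model began with Gardes and Stupfler (2015), for tails satisfying
\begin{equation}\label{RV}
\lim_{t\to\infty}\frac{\tF(tx)}{\tF(t)}=x^{-1/\gamma_1}\quad\text{and}\quad
\lim_{t\to\infty}\frac{\tG(tx)}{\tG(t)}=x^{-1/\gamma_2},\qquad x>0,
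\end{equation}
with $\gamma_1,\gamma_2>0$. Benchaira, Meraghni and Necir (2016a) introduced the tail product-limit process
\[
\mathbf{D}_n(x):=\sqrt{k}\Big(\frac{\tF_n(xX_{n-k:n})}{\tF_n(X_{n-k:n})}-x^{-1/\gamma_1}\Big),
\]
approximated it by a Gaussian process, and derived from it a Hill-type estimator of $\gamma_1$. Related estimators are treated by Worms and Worms (2016), Benchaira et al.\ (2016b), Haouas et al.\ (2016) and Mancer et al.\ (2021). The limit theorems in these five papers all require \eqref{RV} with $\gamma_1<\gamma_2$.\medskip

\noindent The estimation error in $\mathbf{D}_n$ enters through the ratio
\[
\R_n(x):=\tF_n(x)/\tF(x),\qquad\text{for which we set}\quad\Delta_n(t):=\sup_{x\leq t}|\R_n(x)-1|.
\]
(Only points with $\tF(x)>0$ are considered.) For complete data, where $\bF_n$ is replaced by the empirical df, this ratio obeys three classical distribution-free laws. The first is the identity of Daniels (1945),
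\begin{equation}\label{Dan}
\PP\big(\sup\nolimits_x\R_n(x)>\lambda\big)=1/\lambda,\qquad\lambda\geq1,\ n\geq1 .
\end{equation}
The second is that $\Delta_n(X_{n-k:n})\toP0$ for every intermediate $k$ (Chang, 1955). The third is that this convergence is almost sure when $k/\log\log n\to\infty$ (Wellner, 1978). The last two have counterparts for Hill's estimator, due to Mason (1982) and to Deheuvels, Haeusler and Mason (1988). We ask which of these laws survive truncation, and for which $\bG$.\medskip

\noindent The general theory of $\bF_n$ does not answer this question. The uniform consistency theorem of Chen, Chao and Lo (1995) concerns absolute errors. So does the central limit theorem of Stute and Wang (2008), which assumes $\int d\bF/\tG<\infty$. Stute (1993) bounds the different ratio $C/C_n$. The martingale argument behind the linear bounds of Gill (1980) for censored data applies here to $\bF_n/\bF$, and gives no relative control of $\tF_n$ where $\tF$ is small. The closest estimate we know is in Section 4.1 of Haouas et al.\ (2016). It is an asymptotic $O_{\PP}$ bound on $\tF_n(xX_{n-k:n})$, obtained under \eqref{RV} with the loss of a factor $x^{\epsilon}$.\medskip

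\noindent One might expect \eqref{Dan} to be the most fragile of the three laws, because truncation inflates the weights of the largest observations by arbitrarily large factors. We show that it is the only one that survives in full generality: it becomes an inequality with the same constant. The second law holds under a condition on $\bG$, which we determine. The third fails even under the mildest Pareto truncation, and we find its replacement.\medskip

\noindent These results are stated in Section 2 and applied to the estimation of $\gamma_1$ in Section 3. Section 4 contains examples and Section 5 the proofs. Two auxiliary lemmas are proved in the Appendix.

\section{\textbf{Main results}}

\noindent The first two theorems involve no assumption on the tails of $\bF$ and $\bG$.

\begin{theorem}\label{T1}
For all $\bF$ and $\bG$, all $n\geq1$ and all $\lambda\geq1$,
\[
\PP\big(\tF_n(x)>\lambda\tF(x)\text{ for some }x\big)\leq1/\lambda .
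\]
For each $\bF$, $n$ and $\lambda$, the supremum of this probability over $\bG$ equals $1/\lambda$ for $\bF_n^{\LB}$ and is at least $(1-n^{-1/2})/\lambda$ for $\bF_n^{\W}$.
\end{theorem}

\noindent No lower bound can hold for all $x$, since $\tF_n$ vanishes beyond $X_{n:n}$. The next theorem shows that staying away from this point is all that is needed. The supremum of the empty set is taken to be zero.

\begin{theorem}\label{T2}
For all $\bF$ and $\bG$, all $n\geq1$ and all $M\geq1$,
\[
\EE\Big[1\wedge\sup\big\{|\R_n(x)-1|:\ \tF(x)\geq(M+1)\tF(X_{n:n})\big\}\Big]\leq\frac{8}{\sqrt{M}}.
\]
\end{theorem}

\begin{remark}
Both inequalities are proved conditionally on $Y_1,\dots,Y_n$, so they also cover fixed truncation points. By Theorem \ref{T1}, $\delta\tF_n$ is a lower confidence band for $\tF$ of level at least $1-\delta$. In particular, it bounds the excess-of-loss premiums $\int_t^\infty\tF(x)dx$ from below for all retentions $t$ at once.
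\end{remark}

\begin{theorem}\label{T3}
Suppose that $\bF$ and $\bG$ have infinite right endpoints, and let $k$ be intermediate. Then $\Delta_n(X_{n-k:n})\toP0$ if and only if $\tF(X_{n:n})/\tF(X_{n-k:n})\toP0$.
\end{theorem}

\noindent We now turn to Pareto-like truncation, with no ordering of the two indices. Put
\[
\gamma:=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad q:=\frac{\gamma_1}{\gamma_1+\gamma_2},\qquad\nu:=\frac{\gamma_2}{\gamma_1},
\]
and let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

\begin{theorem}\label{T4}
Under \eqref{RV},
\[
\sup_x\R_n(x)\toD T:=\sup_{j\geq1}\xi_j,\qquad\text{where }\ \xi_j:=(1-q)\Gamma_j^{q-1}\sum_{i=1}^j\Gamma_i^{-q}.
\]
We have $T\geq1$ almost surely, and $\lambda\PP(T>\lambda)\to\gamma_2/(\gamma_1+\gamma_2)$ as $\lambda\to\infty$. Moreover, $\PP(T=1)>0$ if and only if $\gamma_1>\gamma_2$.
\end{theorem}

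\noindent Thus $\gamma_1>\gamma_2$ is exactly the case where, with positive limiting probability, the tail is nowhere overestimated by more than a factor $1+o(1)$.\medskip

\noindent Almost sure statements refer to the infinite sequence $(X_i,Y_i)_{i\geq1}$. For these we assume that
\begin{equation}\label{Hall}
\tF(x)\sim c_1x^{-1/\gamma_1}\quad\text{and}\quad\tG(x)\sim c_2x^{-1/\gamma_2},\qquad x\to\infty,
\end{equation}
with $c_1,c_2>0$. This is implied by the second-order conditions of Benchaira et al.\ (2016a).

\begin{theorem}\label{T5}
Assume \eqref{Hall} and let $k_n$ be intermediate and nondecreasing. If $\sum_nn^{-1}k_n^{-\nu}<\infty$, then $\Delta_n(X_{n-k:n})\to0$ almost surely. Otherwise $\limsup_n\R_n(X_{n-k:n})=\infty$ almost surely.
\end{theorem}

\section{\textbf{Tail index estimation}}

\noindent For a threshold $t<X_{n:n}$, let
\[
\hg(t):=\frac{1}{\tF_n(t)}\int_{(t,\infty)}\log\frac{x}{t}\,d\bF_n(x)=\int_1^\infty\frac{\tF_n(xt)}{\tF_n(t)}\frac{dx}{x},
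\]
and put $\hg(t):=0$ otherwise. Benchaira et al.\ (2016a) use $\bF_n^{\W}$ and $t=X_{n-k:n}$. Worms and Worms (2016) and Haouas et al.\ (2016) use $\bF_n^{\LB}$.

\begin{theorem}\label{T6}
Suppose that $\tF$ satisfies the first relation in \eqref{RV} and that $\bG$ has an infinite right endpoint.

\noindent$(i)$ Let $t_n$ be any random thresholds with $t_n\toP\infty$ and $X_{n:n}/t_n\toP\infty$. Then $\hg(t_n)\toP\gamma_1$ and, for $x_0>0$ and $0\leq\beta<1/\gamma_1$,
\[
\sup_{x\geq x_0}x^{\beta}\Big|\frac{\tF_n(xt_n)}{\tF_n(t_n)}-x^{-1/\gamma_1}\Big|\toP0 .
\]

\noindent$(ii)$ For an intermediate $k$, the following three statements are equivalent:
\[
\hg(X_{n-k:n})\toP\gamma_1,\qquad\Delta_n(X_{n-k:n})\toP0,\qquad X_{n:n}/X_{n-k:n}\toP\infty .
\]

\noindent$(iii)$ They hold for every intermediate $k$ if and only if $\tG$ is of dominated variation, that is, $\limsup_{x\to\infty}\tG(x)/\tG(2x)<\infty$.
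\end{theorem}

\noindent Since $X_{n:n}\to\infty$, part $(i)$ provides one threshold that suits every $\bG$.

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T6}, $\hg(X_{n:n}^{1/2})\toP\gamma_1$.
\end{corollary}

\noindent The assumption on $\bG$ cannot be weakened, because $\gamma_1$ is not identifiable when $\mathbf{Y}$ is bounded.

\begin{theorem}\label{T7}
Assume \eqref{Hall} and let $k_n$ be intermediate and nondecreasing. If
\[
\sum_nn^{-1}k_n^{-\nu}(\log k_n)^{1+\nu}<\infty,
\]
then $\hg(X_{n-k:n})\to\gamma_1$ almost surely. Otherwise $\limsup_n\hg(X_{n-k:n})=\infty$ almost surely.
\end{theorem}

\begin{remark}
The computing formula of Benchaira et al.\ (2016a) gives $X_i>t$ the weight $\bF_n^{\W}(X_i)/(nC_n(X_i))$. The ratio of this weight to the jump of $\bF_n^{\LB}$ at $X_i$ lies between $1$ and $1/\bF_n^{\LB}(t)$. At our thresholds $\bF_n^{\LB}(t)\to1$, in probability by Theorem \ref{T1}, and almost surely under \eqref{Hall} by Step 1 of Section \ref{strong}. Hence the results of this section hold for that formula too.
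\end{remark}

\section{\textbf{Examples}}

\noindent Let $\tF(x)\sim c_1x^{-1/\gamma_1}$ and let $k$ be intermediate. We use the elementary bounds
\begin{equation}\label{sand}
\tG(2x)\{\tF(x)-\tF(2x)\}\leq p\oF(x)\leq\tG(x)\tF(x).
\end{equation}

\noindent\emph{Exponential truncation.} If $\tG(x)=e^{-x}$, then $X_{n:n}\sim\log n$ and $X_{n-k:n}\sim\log(n/k)$ in probability. So $\hg(X_{n-k:n})$ is consistent if and only if $\log k/\log n\to1$. Every choice $k=[n^a]$ with $0<a<1$ fails, whereas Corollary \ref{C1} applies.\medskip

\noindent\emph{Lognormal truncation.} If $\log\mathbf{Y}$ is standard normal, then $-\log\oF(x)=\frac12\log^2x+O(\log x)$. Hence
\[
\log(X_{n:n}/X_{n-k:n})=\sqrt{2\log n}-\sqrt{2\log(n/k)}+O_{\PP}(1),
\]
and consistency holds if and only if $\log k/\sqrt{\log n}\to\infty$.\medskip

\noindent\emph{Pareto or Burr truncation.} Weak consistency holds for all $\gamma_1$, $\gamma_2$ and $k$. For $k=[(\log n)^a]$, strong consistency holds if and only if $a>\gamma_1/\gamma_2$. With complete data, every $a>0$ would do.

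\section{\textbf{Proofs}}

\noindent We first pass to a uniform scale, on which truncation becomes delayed entry, as in Keiding and Gill (1990). For $v=(v_1,\dots,v_n)\in[0,1)^n$, let $U_1,\dots,U_n$ be independent, with $U_i$ uniform on $(v_i,1)$. Set
\[
r(u):=\#\{j:v_j<u\leq U_j\},\qquad L_v(u):=1-\prod_{i:U_i\leq u}\Big(1-\frac{1}{r(U_i)}\Big).
\]
Given the $Y$'s, the rv's $U_i:=\tF(X_i)$ follow this model with $v_i:=\tF(Y_i)$. Almost surely $nC_n(X_i)=r(U_i)$ for all $i$, so that
\begin{equation}\label{unif}
L_v(\tF(x)-)\leq\tF_n^{\LB}(x)\leq L_v(\tF(x))\qquad\text{for all }x .
\end{equation}
We write $H_j$ for the empirical df of $j$ independent uniform rv's on $(0,1)$. If $v$ consists of $j$ zeros, the product telescopes and $L_v=H_j$.

\subsection{Proof of Theorem \ref{T1}}
We may take $\lambda>1$. Let $\Pi(v)$ be the probability that $L_v(u)>\lambda u$ for some $u\in[0,1]$. We shall show that deleting the most severely truncated observation cannot decrease $\Pi$.

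Let $n\geq2$ and $v_1\leq\dots\leq v_n$. Put $t:=v_n$ and $v':=(v_1,\dots,v_{n-1})$, and condition on $\min(U_i,t)$, $i<n$. This determines $L_v$ and $L_{v'}$ on $[0,t]$, where they coincide. It also determines
\[
h:=L_v(t)\qquad\text{and}\qquad j:=\#\{i<n:U_i>t\}.
\]
If $h=1$, the two functions coincide on all of $[0,1]$. Suppose that $h<1$. Then $j\geq1$, for otherwise the largest of $U_1,\dots,U_{n-1}$ would lie in $[0,t]$ and have $r=1$. The $j$ remaining variables and $U_n$ are conditionally independent and uniform on $(t,1)$. No entry occurs after $t$, so the products telescope. For $u=t+(1-t)s$ with $0\leq s\leq1$, we get
\begin{equation}\label{del}
L_{v'}(u)=h+(1-h)H_j(s),\qquad L_v(u)=h+(1-h)H_{j+1}(s).
\end{equation}
If the line $\lambda u$ has been crossed on $[0,t]$, both conditional crossing probabilities equal one. If not, they equal $\pi_j(a,b)$ and $\pi_{j+1}(a,b)$ in the notation of Lemma \ref{L1}, with
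\[
a=\frac{\lambda t-h}{1-h}\geq0,\qquad b=\frac{\lambda(1-t)}{1-h}>0,\qquad a+b=\frac{\lambda-h}{1-h}>1 .
\]
That lemma yields $\Pi(v)\leq\Pi(v')$. After $n-1$ deletions we are left with $L_{(v_1)}(u)=\one(U_1\leq u)$, whence
\[
\Pi(v)\leq\PP(U_1<1/\lambda)\leq1/\lambda .
\]
By \eqref{unif} and $\tF_n^{\W}\leq\tF_n^{\LB}$, the inequality is proved.

For sharpness, replace $\mathbf{Y}$ by $\sigma\mathbf{Y}$ and let $\sigma\to\infty$. The law of the sample is then within $o(1)$, in total variation, of that of $n$ independent copies of $(\mathbf{X},\sigma\mathbf{Y})$. With probability tending to one, every $Y_i$ exceeds every $X_i$. On this event $\bF_n^{\LB}$ is the empirical df and $nC_n(X_{n:n})=n$. Now apply \eqref{Dan} and Lemma \ref{L2}.\hfill$\square$

\subsection{Proof of Theorem \ref{T2}}
Let $\Phi(L):=\sup_sw(s)|L(s)-s|$, where $w\geq0$ is bounded. The function $H_{j+1}$ is the average of its $j+1$ leave-one-out versions. So in \eqref{del}, $L_v$ is an average of functions which all have the conditional law of $L_{v'}$. As $\Phi$ is convex, $\EE\Phi(L_v)\leq\EE\Phi(L_{v'})$. By iteration,
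\begin{equation}\label{cvx}
\EE\Phi(L_v)\leq\EE\Phi(H_j)\qquad\text{if at least $j\geq1$ entries of $v$ are zero.}
\end{equation}

Write $L:=L_v$, $u_1:=\min_iU_i=\tF(X_{n:n})$ and $m:=r(u_1)=nC_n(X_{n:n})$. Let $\mathcal{G}$ be the $\sigma$-field generated by the $Y$'s, by $u_1$ and by the index at which this minimum is attained. Given $\mathcal{G}$, the other $U_j$ are independent and uniform on $(v_j\vee u_1,1)$. On the scale $s=(u-u_1)/(1-u_1)$ they follow our model with a vector $\widetilde v$ having at least $m-1$ zeros. For $u\geq u_1$ we have $L(u)=1/m+(1-1/m)L_{\widetilde v}(s)$, that is,
\begin{equation}\label{dec}
L(u)-u=Z(s)+(1/m-u_1)(1-s),\qquad Z(s):=(1-1/m)(L_{\widetilde v}(s)-s),
\end{equation}
with $Z:=0$ if $m=1$.

Recall that $H_j(s)/s-1$ is a centred reverse martingale with variance $(1-s)/(js)$, and that $(H_j(s)-s)/(1-s)$ is a centred martingale with variance $s/(j(1-s))$. Doob's $L^2$ inequality and \eqref{cvx} with $j=m-1$ give
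\begin{equation}\label{doob}
\EE\Big[\sup_{s\geq s_0}\frac{|Z(s)|}{s}\,\Big|\,\mathcal{G}\Big]\leq\frac{2}{\sqrt{ms_0}},\qquad
\EE\Big[\sup_{s\leq s_1}|Z(s)|\,\Big|\,\mathcal{G}\Big]\leq3\sqrt{\frac{s_1}{m}},
\end{equation}
for all $\mathcal{G}$-measurable $s_0\in(0,1]$ and $s_1\in(0,1/2]$.

Put $\rho:=1\vee(mu_1)^{-1}$. Since $L(u_1)=1/m$, the proof of Theorem \ref{T1} shows that $\PP(\rho>\lambda)\leq1/\lambda$ for $\lambda\geq1$. Hence $\EE\sqrt{\rho}\leq2$.

The supremum in the theorem is zero unless $(M+1)u_1\leq1$, so assume this. For $(M+1)u_1\leq u\leq1$ we have $Mu_1<s\leq u$. By \eqref{unif}, \eqref{dec} and Lemma \ref{L2}, the supremum is at most
\[
\sup_{s\geq Mu_1}\frac{|Z(s)|}{s}+\frac{\rho}{M}+\frac{1}{\sqrt m}.
\]
The first term has conditional mean at most $2\sqrt{\rho/M}$. Also $1\wedge(\rho/M)\leq\sqrt{\rho/M}$ and $1/m\leq\rho u_1\leq\rho/M$. The required expectation is therefore at most $4\EE\sqrt{\rho/M}\leq8/\sqrt M$.\hfill$\square$

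\subsection{Proof of Theorem \ref{T3}}
For any random $t_n$, Theorem \ref{T2} gives
\begin{equation}\label{suff}
\EE[1\wedge\Delta_n(t_n)]\leq8/\sqrt M+\PP\big(\tF(t_n)<(M+1)u_1\big).
\end{equation}
This proves sufficiency. Suppose now that $\theta_n:=u_1/\tF(X_{n-k:n})$ does not tend to zero in probability. Then there is $c\in(0,1/4)$ with $\PP(\theta_n\geq4c)\geq4c$ along a subsequence, to which we restrict $n$. We claim that, for every $\eta>0$,
\begin{equation}\label{bad}
\liminf_n\PP\Big(\theta_n\geq c,\ \sup_{u\leq u_1/c}|L(u)-(u-u_1)_+|\leq\eta u_1\Big)>0 .
\end{equation}
For $\eta=1/2$, this event implies $\R_n(X_{n-k:n})\leq1-c/2$. So the claim proves necessity.

The unconditional df of the $U_i$ is $\phi(u)=\EE[(u-\tF(Y_1))_+/\bF(Y_1)]$. It is continuous and convex on $[0,1]$, vanishes at $0$, and is positive for $u>0$ because $Y_1$ is unbounded. In particular $u_1\toP0$. Let $a_n:=\phi^{-1}(k/n)$. By convexity, $\phi(a_n/2)\leq k/(2n)$ and $\phi(2a_n)\geq2k/n$ for large $n$. Therefore
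\begin{equation}\label{an}
\PP\big(a_n/2\leq\tF(X_{n-k:n})\leq2a_n\big)\to1,
\end{equation}
and so $\PP(u_1\geq2ca_n)\geq3c$ for large $n$.

Choose $K$ with $6/\sqrt{cK}+1/K\leq\eta/2$. The function $m(u):=\#\{j:v_j<u\}$ is nondecreasing and left-continuous, and $m=m(u_1)$. With probability tending to one, $m(1/2)>2K$. On this event $u^*:=\sup\{u:um(u)\leq K\}$ satisfies $u^*\leq1/2$ and $u^*m(u^*)\leq K$, so that
\[
\PP(u_1>u^*\mid Y_1,\dots,Y_n)\geq(1-u^*)^{m(u^*)}\geq4^{-K}.
\]
Given the $Y$'s, the events $\{u_1>u^*\}$ and $\{u_1\geq2ca_n\}$ are nested. Their intersection thus has conditional probability at least the product of their conditional probabilities. Since $u_1>u^*$ implies $mu_1>K$, the $\mathcal{G}$-measurable event
\[
\{mu_1>K,\ \ 2ca_n\leq u_1\leq c(\eta\wedge1)/2\}
\]
has probability at least $2c4^{-K}$ for large $n$. On this event, \eqref{dec} gives, for $u_1\leq u\leq u_1/c$,
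\[
|L(u)-(u-u_1)|=\Big|Z(s)+\frac{1-s}{m}+u_1s\Big|\leq\sup_{s\leq u_1/c}|Z(s)|+\frac{u_1}{K}+\frac{\eta u_1}{2}.
\]
By \eqref{doob} and Markov's inequality, the last supremum is at most $6u_1/\sqrt{cK}$ with conditional probability at least $1/2$. For $u<u_1$ we have $L(u)=0$. Finally, $u_1\geq2ca_n$ implies $\theta_n\geq c$ on the event in \eqref{an}. This proves \eqref{bad}.\hfill$\square$\medskip

\noindent Under the endpoint assumption of this theorem, $1/m\leq\rho u_1\toP0$. By Lemma \ref{L2}, it is therefore enough to treat $\bF_n^{\LB}$ in the next two subsections.

\subsection{Proof of Theorem \ref{T4}}
Substitute $z=xy$ in $\int_x^\infty\tG(z)d\bF(z)$. By \eqref{RV}, $\tG(xy)/\tG(x)\to y^{-1/\gamma_2}$ uniformly on $y\geq1$, and the law of $\mathbf{X}/x$ given $\mathbf{X}>x$ tends to a Pareto law. Hence
\begin{equation}\label{obs}
p\oF(x)\sim(1-q)\tF(x)\tG(x),\qquad\text{while}\quad p\oG(x)\sim\tG(x).
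\end{equation}
Choose $b_n$ with $n\oF(b_n)=1$ and put $\epsilon_n:=\tF(b_n)$. Then $n\oG(b_n)\sim1/((1-q)\epsilon_n)\to\infty$. By Chebyshev's inequality and monotonicity,
\[
(1-q)\epsilon_n\,\#\{i:Y_i\geq b_nx\}\toP x^{-1/\gamma_2}
\]
locally uniformly in $x>0$.

For fixed $J$, the rv's $\Gamma_{n,j}:=n\oF(X_{n-j+1:n})$, $j\leq J$, converge jointly in law to $\Gamma_1,\dots,\Gamma_J$. By regular variation, $X_{n-j+1:n}\sim b_n\Gamma_{n,j}^{-\gamma}$ in probability. Since $nC_n(X_{n-j+1:n})=\#\{i:Y_i\geq X_{n-j+1:n}\}-j+1$, we get, in probability,
\[
\tF(X_{n-j+1:n})\sim\epsilon_n\Gamma_{n,j}^{1-q},\qquad\frac{1}{nC_n(X_{n-j+1:n})}\sim(1-q)\epsilon_n\Gamma_{n,j}^{-q}.
\]
Thus the rv's $\xi_{n,j}:=\R_n(X_{n-j+1:n}-)$, $j\leq J$, converge jointly in law to $\xi_1,\dots,\xi_J$.

Now $\sup_x\R_n(x)=\max_{j\leq n}\xi_{n,j}$ differs from $1\vee\max_{j\leq J}\xi_{n,j}$ by at most $\Delta_n(X_{n-J+1:n})$. By \eqref{suff},
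\[
\limsup_n\EE[1\wedge\Delta_n(X_{n-J+1:n})]\leq8/\sqrt M+\PP\big((\Gamma_J/\Gamma_1)^{1-q}\leq M+1\big),
\]
which vanishes as $J\to\infty$ and then $M\to\infty$. As $\Gamma_j/j\to1$, we have $\xi_j\to1$ almost surely. So $T\geq1$ and $1\vee\max_{j\leq J}\xi_j\uparrow T$. The convergence in law follows.

Next let $B:=\sup_{j\geq2}j/\Gamma_j$. We have $\PP(B>y)\leq\sum_{j\geq2}(j/y)^j/j!=O(y^{-2})$ as $y\to\infty$. Using $\Gamma_i\geq i/B$ for $i\geq2$, we find $\xi_j\leq\xi_1^qB^{1-q}+B$ for all $j\geq2$. For large $\lambda$, the inequalities $\xi_1\leq\lambda$ and $B\leq\lambda^{2/3}$ therefore imply $T\leq\lambda$. Since $\xi_1=(1-q)/\Gamma_1$,
\[
\PP(T>\lambda)=\PP(\xi_1>\lambda)+O(\lambda^{-4/3})\sim(1-q)/\lambda .
\]

Finally, $T=1$ if and only if $Q(s):=\sum_{\Gamma_i\leq s}\Gamma_i^{-q}-s^{1-q}/(1-q)$ is never positive. The process $Q(s)-Q(s_0)$, $s\geq s_0>0$, has centred independent increments, bounded jumps and variance $\int_{s_0}^sz^{-2q}dz$.

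If $q>1/2$, this variance is bounded. By Kolmogorov's inequality, for large $s_0$ the process stays below $s_0^{1-q}/(1-q)$ with positive probability. Intersecting with the independent event $\{\Gamma_1>s_0\}$ gives $\PP(T=1)>0$.

If $q\leq1/2$, the variance tends to infinity. The central limit theorem then gives $\PP(\limsup_sQ(s)=\infty)\geq1/2$, and the zero-one law raises this to one. So $\PP(T=1)=0$.\hfill$\square$

\subsection{Proof of Theorem \ref{T6}}
When $t_n\toP\infty$, regular variation and monotonicity show that $X_{n:n}/t_n\toP\infty$ is equivalent to $u_1/\tF(t_n)\toP0$.\medskip

\noindent$(i)$ By \eqref{suff}, $\Delta_n(At_n)\toP0$ for each fixed $A>1$. This gives the required convergence on $[x_0,A]$. Take $\beta<\beta'<1/\gamma_1$. By Potter's inequality (de Haan and Ferreira, 2006, Proposition B.1.9), $\tF(xt)/\tF(t)\leq2x^{-\beta'}$ for all $x\geq1$ and all large $t$. So, with probability tending to one, the supremum over $x\geq A$ is at most
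\[
\big(1+2\sup\nolimits_z\R_n(z)/\R_n(t_n)\big)A^{\beta-\beta'}.
\]
The first factor does not depend on $A$ and is $O_{\PP}(1)$ by Theorem \ref{T1}. Let $A\to\infty$. Taking $\beta>0$ and integrating against $dx/x$ then gives $\hg(t_n)\toP\gamma_1$.\medskip

\noindent$(ii)$ The last two statements are equivalent by Theorem \ref{T3}, and they imply the first by $(i)$. Suppose that they fail, and work on the event in \eqref{bad}. Write $t:=X_{n-k:n}$ and $\theta:=\theta_n\in[c,1]$. Then $X_{n:n}/t=\theta^{-\gamma_1}+o_{\PP}(1)$. If $\theta>1/2$, it follows that
\[
\hg(t)\leq\log(X_{n:n}/t)\leq\gamma_1\log2+o_{\PP}(1).
\]
Let $\theta\leq1/2$. The function $x\mapsto\tF_n(xt)/\tF(t)$ vanishes beyond $X_{n:n}/t$. It is within $\eta+o_{\PP}(1)$ of $(x^{-1/\gamma_1}-\theta)_+$, uniformly in $x\geq1$. Integration gives, for $\eta<1/4$,
\[
\hg(t)=\gamma_1\Big(1+\frac{\theta\log\theta}{1-\theta}\Big)+O(\eta)+o_{\PP}(1)\leq\gamma_1(1-c\log2)+O(\eta)+o_{\PP}(1),
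\]
where the constant in $O(\eta)$ depends only on $c$ and $\gamma_1$. For small $\eta$, both cases keep $\hg(t)$ away from $\gamma_1$. By \eqref{bad}, the estimator is not consistent.\medskip

\noindent$(iii)$ By \eqref{sand}, $\oF(x)/\tF(x)$ lies between constant multiples of $\tG(2x)$ and $\tG(x)$ for large $x$. So $\tG$ is of dominated variation if and only if $\oF$ is.

Suppose that $\oF$ is, and let $k$ be intermediate. The $\oF(X_i)$ being uniform, $\oF(X_{n-k:n})/\oF(X_{n:n})\toP\infty$. Since $\sup_x\oF(x)/\oF(Ax)<\infty$ for every $A$, this forces $X_{n:n}/X_{n-k:n}\toP\infty$.

Suppose instead that $\oF(x_j)/\oF(2x_j)\to\infty$ for some $x_j\to\infty$. Let $n_j:=\lceil(\oF(x_j)\oF(2x_j))^{-1/2}\rceil$, which we may assume strictly increasing. Then $n_j\oF(x_j)\to\infty$ and $n_j\oF(2x_j)\to0$. Take an intermediate sequence with $k_{n_j}=[n_j\oF(x_j)/2]$ for large $j$. Along $n=n_j$ we have $x_j\leq X_{n-k:n}\leq X_{n:n}\leq2x_j$ with probability tending to one, so the statements in $(ii)$ fail.\hfill$\square$

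\subsection{Proofs of Theorems \ref{T5} and \ref{T7}}\label{strong}
Let $d=0$ for Theorem \ref{T5} and $d=1$ for Theorem \ref{T7}. The series in question is $\sum_n\psi_d(k_n)/n$, where
\[
\psi_d(\kappa):=\kappa^{-\nu}(\log\kappa)^{d(1+\nu)}.
\]
Note that $1+\nu=1/q$. Fix $x_0$ with $\bF(x_0)>0$. The signs $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive constants. By \eqref{Hall} and \eqref{obs}, on $[x_0,\infty)$ we have
\[
\oF(x)\asymp x^{-1/\gamma},\qquad C\asymp\oG\asymp\tG\asymp\oF^{\,q},\qquad\tF\asymp\oF^{\,1-q}.
\]

\noindent\emph{Step 1: reduction to sums.} By the Borel--Cantelli lemma, almost surely $\oF(X_{n:n})\geq1/(n\log^2n)$ eventually. So, for fixed $q'\in(q,1)$, eventually $C\geq n^{-q'}$ on $[x_0,X_{n:n}]$. By Wellner (1978), $\sup_{s\geq n^{-a}}|H_n(s)/s-1|\to0$ almost surely for $0<a<1$. Taking $a>q'$ and using monotonicity, we get $|H_n(s)-s|=o(s+n^{-q'})$ uniformly in $s$. Applied to the rv's $\oF(X_i)$ and $\oG(Y_i)$, this shows that $C_n/C\to1$ uniformly on $[x_0,X_{n:n}]$. In particular $nC_n\to\infty$ uniformly there.

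The strong law now gives
\[
-\log\bF_n(x)\to\int_x^\infty dF/C=-\log\bF(x),\qquad x\geq x_0 .
\]
As $\bF(x_0)$ can be taken arbitrarily small, monotonicity yields $\sup_x|\bF_n(x)-\bF(x)|\to0$ almost surely. The jump of $\bF_n$ at $X_i$ is therefore $(1+o(1))p/(n\tG(X_i))$, uniformly over $X_i>x_0$. Hence, almost surely and uniformly in $x\geq x_0$,
\begin{equation}\label{lin}
\int_{(x,\infty)}\Big(\log\frac zx\Big)^d\,d\bF_n(z)=(1+o(1))\frac{S_{n,d}(x)}{n},
\end{equation}
where
\[
S_{n,d}(x):=\sum_{i=1}^n\frac{p\,\one(X_i>x)}{\tG(X_i)}\Big(\log\frac{X_i}{x}\Big)^d .
\]
The mean of $S_{n,d}(x)$ is $n\mu_d(x)$, with $\mu_0=\tF$ and $\mu_1(x)\sim\gamma_1\tF(x)$ as $x\to\infty$.\medskip

\noindent\emph{Step 2: a deviation bound.} Fix $\epsilon\in(0,1)$. We show that, for $x\geq x_0$ and $\kappa:=n\oF(x)\geq3$,
\begin{equation}\label{dev}
\PP\Big(\Big|\frac{S_{n,d}(x)}{n\mu_d(x)}-1\Big|>\epsilon\Big)\lesssim\psi_d(\kappa).
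\end{equation}
We may assume that $\kappa$ is large. Let $\zeta$ be the first summand of $S_{n,d}(x)/(n\mu_d(x))$. Given $X_1>x$, the rv $V:=\oF(x)/\oF(X_1)$ has density $y^{-2}$ on $(1,\infty)$, and
\[
\zeta\lesssim\kappa^{-1}V^q(1+\log V)^d .
\]
Put $y_\kappa:=\kappa/\psi_d(\kappa)=(\kappa/\log^d\kappa)^{1/q}$ and $\zeta':=\zeta\one(V\leq y_\kappa)$, so that $\zeta'\lesssim(V/y_\kappa)^q\wedge1$. For fixed $\ell>1/q$ and $0<\delta<1\wedge\nu$, direct integration gives
\[
n\PP(\zeta\neq\zeta')+n\EE(\zeta-\zeta')+n\EE(\zeta')^{\ell}\lesssim\psi_d(\kappa),\qquad
n\EE(\zeta')^2\lesssim n\EE\zeta^{1+\delta}\lesssim\kappa^{-\delta}.
\]
For $\ell\geq2$, the inequality of Rosenthal (1970) bounds the $\ell$th absolute central moment of a sum of $n$ independent copies of $\zeta'$ by a constant times $n\EE(\zeta')^\ell+(n\EE(\zeta')^2)^{\ell/2}$. Choosing also $\ell>2\nu/\delta$ and applying Markov's inequality, we obtain \eqref{dev}.\medskip

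\noindent\emph{Step 3: the series converges.} Let $n_l:=\lceil(1+\epsilon)^l\rceil$ and $z_j:=x_0(1+\epsilon)^j$, $j\geq0$. Since $\psi_d(k_n)$ is eventually nonincreasing, $\sum_l\psi_d(k_{n_l})<\infty$. Let $J_l$ be the least $j$ with $n_l\oF(z_j)\leq k_{n_l}/4$.

For large $l$, the number of $i\leq n_{l+1}$ with $X_i>z_{J_l}$ is binomial with mean at most $k_{n_l}/2$. It exceeds $k_{n_l}$ with probability exponentially small in $k_{n_l}$, and these probabilities are summable. So, almost surely for large $l$,
\[
X_{n-k_n:n}\leq z_{J_l}\qquad\text{whenever }n_l\leq n\leq n_{l+1}.
\]
For $j\leq J_l$ we have $n_l\oF(z_j)\asymp k_{n_l}(1+\epsilon)^{(J_l-j)/\gamma}$. The probabilities in \eqref{dev}, summed over $x\in\{z_0,\dots,z_{J_l}\}$ and $n\in\{n_l,n_{l+1}\}$, are therefore $O(\psi_d(k_{n_l}))$. Almost surely, only finitely many of these deviations occur.

Now $S_{n,d}(x)$ is nondecreasing in $n$ and nonincreasing in $x$. Also $\mu_d(z_{j+1})/\mu_d(z_j)\to1$ uniformly in $j$ as $\epsilon\downarrow0$, because $\mu_d$ is positive, continuous and regularly varying. Interpolating between grid points and letting $\epsilon\downarrow0$, we get
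\[
\sup_{x_0\leq x\leq X_{n-k:n}}\Big|\frac{S_{n,d}(x)}{n\mu_d(x)}-1\Big|\to0\qquad\text{almost surely.}
\]
For $d=0$, this and Step 1 give $\Delta_n(X_{n-k:n})\to0$. If the series converges for $d=1$, it also converges for $d=0$. Since $X_{n-k:n}\to\infty$ almost surely, \eqref{lin} then gives $\hg(X_{n-k:n})\to\gamma_1$.\medskip

\noindent\emph{Step 4: the series diverges.} Fix $\eta\in(0,1)$ and let $A_n:=\{n\oF(X_n)\leq\eta\psi_d(k)\}$, so that $\sum_n\PP(A_n)=\infty$. For large $n$, choose $t_n^-<t_n^+$ with $\oF(t_n^-)=2k/n$ and $\oF(t_n^+)=k/(2n)$. Let $B_n$ be the event that more than $k$ of $X_1,\dots,X_{n-1}$ exceed $t_n^-$, that fewer than $k$ of them exceed $t_n^+$, and that $S_{n-1,0}(t_n^-)\leq2n\tF(t_n^-)$.

By Chebyshev's inequality and \eqref{dev}, $\PP(B_n)\to1$. Hence
\[
\sum_{n\leq N}\PP(A_n)\one_{B_n}\Big/\sum_{n\leq N}\PP(A_n)\to1\quad\text{in mean as }N\to\infty,
\]
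and so $\sum_n\PP(A_n)\one_{B_n}=\infty$ almost surely. The event $B_n$ depends only on the first $n-1$ pairs, and $A_n$ only on the $n$th. By L\'evy's conditional Borel--Cantelli lemma, $A_n\cap B_n$ almost surely occurs infinitely often.

On $A_n\cap B_n$ we have $t_n^-\leq X_{n-k:n}\leq t_n^+$. Thus $\tF(X_{n-k:n})\asymp e_n:=(k/n)^{1-q}$ and $\log(X_n/X_{n-k:n})\gtrsim\log k$ for large $n$. By Step 1, the jump $\omega_n$ of $\bF_n$ at $X_n$ satisfies
\[
\omega_n\gtrsim n^{-1}(\eta\psi_d(k)/n)^{-q}=\eta^{-q}e_n/\log^dk,
\]
while the other jumps above $X_{n-k:n}$ add up to $O(e_n)$. None of the constants depends on $\eta$. For $d=0$ we obtain $\R_n(X_{n-k:n})\gtrsim\eta^{-q}$ infinitely often. For $d=1$ we obtain, infinitely often,
\[
\hg(X_{n-k:n})\gtrsim\frac{\omega_n\log k}{\omega_n+e_n}\gtrsim\min(\log k,\eta^{-q}).
\]
Letting $\eta\downarrow0$ along a sequence completes both proofs.\hfill$\square$\bigskip

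\noindent\textbf{Concluding notes}\medskip

\noindent The probability in Theorem \ref{T1} is not monotone in the amount of truncation. For $n=2$, $\lambda=2$ and $v_1=0$, the values $v_2=0$, $1/4$ and $1/2$ give $\Pi(v)=1/2$, $1/3$ and $1/2$ respectively. This is why the proof deletes observations instead of moving their truncation points.\medskip

\noindent The condition $\gamma_1<\gamma_2$ of the Gaussian theory plays no part in weak consistency. By Theorem \ref{T6}, what matters is the observable ratio $X_{n:n}/X_{n-k:n}$, and a large $k$ is no substitute for it when the truncating tail is light. Two points are left open: the best constant in Theorem \ref{T2}, and a version of the integral tests for general $\bG$.

\section{\textbf{Appendix}}

\noindent The first lemma compares two finite-time ruin probabilities. Comparisons of this kind, under equalization of claim amounts, go back to De Vylder and Goovaerts (2000); see also Robert (2014). The lemma serves here only as a tool, and we prove the form we need. The decomposition at the last zero is classical in ruin theory. It rests on the ballot theorem (Tak\'acs, 1967): if the $\tau_i$ are independent and uniform on $(0,t)$, and the numbers $x_i\geq0$ have sum at most $t$, then
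\[
\PP\Big(\sum_ix_i\one(\tau_i\leq s)\leq s\text{ for all }0\leq s\leq t\Big)=1-\sum_ix_i/t .
\]

\begin{lemma}\label{L1}
Let $a\geq0$, $b>0$ and $a+b>1$. Then
\[
\pi_j(a,b):=\PP\big(H_j(s)>a+bs\text{ for some }s\in[0,1]\big)
\]
is nonincreasing in $j\geq1$.
\end{lemma}

\begin{proof}
Let $I:=\{1,\dots,j+1\}$ and let $\tau_i$, $i\in I$, be independent and uniform on $(0,1)$. For weights $x_i\geq0$ with sum $1/b$, write $x_A:=\sum_{i\in A}x_i$. Let $\Psi(x)$ be the probability that
\[
\Sigma(s):=a/b+s-\sum_{i\in I}x_i\one(\tau_i\leq s)
\]
is negative somewhere on $[0,1]$. Note that $\Sigma(1)=c:=(a+b-1)/b>0$.

If $\Sigma$ takes a negative value, let $\sigma:=\sup\{s:\Sigma(s)<0\}$ and $A:=\{i:\tau_i>\sigma\}$. As $\Sigma$ has no upward jumps, $\Sigma(\sigma)=0$. Hence $\sigma=s_A:=1-c-x_A>0$, which excludes $A=I$. Conversely, suppose that $s_A>0$, that $\{i:\tau_i>s_A\}=A$ and that $\Sigma\geq0$ on $[s_A,1]$. Then almost surely $\Sigma$ is negative just before $s_A$, and $\sigma=s_A$. By the ballot theorem, this event has probability $s_A^{j+1-|A|}(1-s_A)^{|A|}c/(c+x_A)$. Therefore
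\[
\Psi(x)=c\sum_{A\subsetneq I}(c+x_A)^{|A|-1}(1-c-x_A)_+^{j+1-|A|}.
\]

Let two weights $x_i$ and $x_{i'}$ vary with their sum fixed, and put $D:=I\setminus\{i,i'\}$. The terms in which $A$ contains both or neither of $i,i'$ are constant. The others add up to $c\{g(1-c-x_i)+g(1-c-x_{i'})\}$, where
\[
g(y):=\sum_{A\subset D}\{1-(y-x_A)\}^{|A|}(y-x_A)_+^{j-|A|}.
\]
Insert the expansion $(1-z)^{|A|}=\sum_{B\subset A}(-z)^{|A\setminus B|}$ with $z=y-x_A$. This gives
\[
g(y)=\sum_{B\subset D}\ \sum_{E\subset D\setminus B}(-1)^{|E|}(y-x_B-x_E)_+^{j-|B|}.
\]
Since $|D\setminus B|=j-|B|-1$, the inner sum is a mixed finite difference whose order is one less than the exponent. It equals
\[
(j-|B|)!\int\Big(y-x_B-\sum_{l\in D\setminus B}z_l\Big)_+\ \prod_{l\in D\setminus B}\one(0\leq z_l\leq x_l)\,dz_l ,
\]
which is convex in $y$. So $g$ is convex, and bringing two weights closer together does not increase $\Psi$.

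Start from $x=b^{-1}(1/j,\dots,1/j,0)$, for which $\Psi=\pi_j(a,b)$. Transfer the amount $1/(bj(j+1))$ from each of the first $j$ weights in turn to the last one. Each transfer brings two weights closer together. At the end all weights are equal, and $\Psi=\pi_{j+1}(a,b)$.
\end{proof}

\begin{lemma}\label{L2}
With $m:=nC_n(X_{n:n})$, we have almost surely, for all $x$,
\[
(1-m^{-1/2})\tF_n^{\LB}(x)\leq\tF_n^{\W}(x)\leq\tF_n^{\LB}(x).
\]
\end{lemma}

\begin{proof}
Put $r_i:=nC_n(X_{n-i+1:n})$, $P_j:=\prod_{i\leq j}(1-1/r_i)$ and $w_i:=P_{i-1}-P_i=P_{i-1}/r_i$. Since $r_{i+1}\geq r_i-1$, we have $w_{i+1}=w_i(r_i-1)/r_{i+1}\leq w_i$. So $w_i\leq w_1=1/m$. Whenever $P_{i-1}>0$, it follows that $1/r_i\leq r_i^{-1/2}\leq(mP_{i-1})^{-1/2}$. Replacing the factors of $P_j$ one at a time and using $0\leq e^{-z}-1+z\leq z^2/2$, we get
\[
0\leq\prod_{i\leq j}e^{-1/r_i}-P_j\leq\sum_{i\leq j}\frac{w_i}{2r_i}\leq\frac{1}{2\sqrt m}\int_{P_j}^1\frac{dz}{\sqrt z}\leq\frac{1-P_j}{\sqrt m}.
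\]
Taking $j$ to be the number of observations above $x$ gives the assertion.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Benchaira, S., Meraghni, D., Necir, A., 2016a. Tail product-limit process for truncated data with application to extreme value index estimation. \emph{Extremes} \textbf{19}, 219--251; arXiv:1507.01548.

Benchaira, S., Meraghni, D., Necir, A., 2016b. Kernel estimation of the tail index of a right-truncated Pareto-type distribution. \emph{Statist. Probab. Lett.} \textbf{119}, 186--193.

Chang, L.-C., 1955. On the ratio of an empirical distribution function to the theoretical distribution function. \emph{Acta Math. Sinica} \textbf{5}, 347--368.

Chen, K., Chao, M.-T., Lo, S.-H., 1995. On strong uniform consistency of the Lynden-Bell estimator for truncated data. \emph{Ann. Statist.} \textbf{23}, 440--449.

Daniels, H.E., 1945. The statistical theory of the strength of bundles of threads I. \emph{Proc. Roy. Soc. London Ser. A} \textbf{183}, 405--435.

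Deheuvels, P., Haeusler, E., Mason, D.M., 1988. Almost sure convergence of the Hill estimator. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{104}, 371--381.

De Vylder, F., Goovaerts, M., 2000. Homogeneous risk models with equalized claim amounts. \emph{Insurance Math. Econom.} \textbf{26}, 223--238.

Gardes, L., Stupfler, G., 2015. Estimating extreme quantiles under random truncation. \emph{TEST} \textbf{24}, 207--227.

Gill, R.D., 1980. \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.

de Haan, L., Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction}. Springer.

Haouas, N., Necir, A., Meraghni, D., Brahimi, B., 2016. A Lynden-Bell integral estimator for the tail index of right-truncated data with a random threshold. arXiv:1611.05147.

Keiding, N., Gill, R.D., 1990. Random truncation models and Markov processes. \emph{Ann. Statist.} \textbf{18}, 582--602.

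Lynden-Bell, D., 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. \emph{Monthly Notices Roy. Astronom. Soc.} \textbf{155}, 95--118.

Mancer, S., Necir, A., Benchaira, S., 2021. Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.

Mason, D.M., 1982. Laws of large numbers for sums of extreme values. \emph{Ann. Probab.} \textbf{10}, 754--764.

Robert, C.Y., 2014. On the De Vylder and Goovaerts conjecture about ruin for equalized claims. \emph{J. Appl. Probab.} \textbf{51}, 874--879.

Rosenthal, H.P., 1970. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.} \textbf{8}, 273--303.

Stute, W., 1993. Almost sure representations of the product-limit estimator for truncated data. \emph{Ann. Statist.} \textbf{21}, 146--156.

Stute, W., Wang, J.-L., 2008. The central limit theorem under random truncation. \emph{Bernoulli} \textbf{14}, 604--622.

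Tak\'acs, L., 1967. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

Wellner, J.A., 1978. Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{45}, 73--88.

Woodroofe, M., 1985. Estimating a distribution function with truncated data. \emph{Ann. Statist.} \textbf{13}, 163--177.

Worms, J., Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. \emph{Statist. Probab. Lett.} \textbf{109}, 106--117.
\par}

\end{document}
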